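# An Exact Convergence Threshold for Multiscale EM in Poisson Inverse Problems, with Guarantees Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the multiscale EM algorithm of Nowak and Kolaczyk is guaranteed to find a global MAP estimate. We work in their model, with a normalized transition matrix, no background, and beta hyperparameters $\alpha_j=1+a_j\ge1$. The algorithm reaches a global maximum for all matrices, data and positive starting points if and only if each $a_j$ is at least the sum of the $a_i$ at finer scales. If also all $a_j>0$, convergence is geometric from the first step. When the condition fails, the loss in log-posterior can be linear in the total count, and for positive $a_j$ we find the exact worst-case slope. For positive $a_j$, an explicit change of hyperparameters during the iteration reduces this loss to a logarithm of the count. For a class of priors that includes the $1/f$ priors, no algorithm running in time polynomial in the problem size and the count has a smaller leading constant, unless P = NP.

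*Index Terms:* Poisson processes, inverse problems, multiscale analysis, EM algorithm, hardness of approximation

## I. Introduction

In emission tomography and high-energy astronomy, an intensity must be inferred from photon counts that the instrument has mixed. The EM algorithm of [1] maximizes the likelihood of such data, but the maximizer is usually too noisy to use. A multiscale remedy is to place beta priors on the proportions in which the intensity divides along a binary tree [2, 3]. Nowak and Kolaczyk [4] showed that this prior keeps the EM updates in closed form. Their main theorem asserts convergence to the global maximum *a posteriori* (MAP) estimate when the hyperparameters make the induced prior strictly log-concave.

That theorem gives no rate, and it does not say whether its condition is necessary for convergence. It also excludes the priors with constant hyperparameters, which [4] singles out for their $1/f$ spectra.

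This paper addresses these three points. Its results are governed by one number per scale, which we call the *margin*.

First, for beta hyperparameters at least one, convergence to a global maximum on all instances and from all positive starts holds exactly when no margin is negative. If the hyperparameters also exceed one, there is an explicit geometric rate (Theorems 1 and 2(a)).

Second, for arbitrary hyperparameters exceeding one, we compute the worst-case loss of EM per photon in the high-count limit (Theorem 2(b)). We then show that the same updates, run with "rectified" hyperparameters, lose only a logarithm of the count (Theorem 3). Under a checkable condition on the data, a second EM stage reaches the exact MAP estimate (Corollary 1).

Third, when the hyperparameters are fixed from the finest scale upward, a single negative margin makes the MAP problem NP-hard (Theorem 4). If the hyperparameters stay bounded away from one and the negative margins form a single run, the hardness bound matches the constant of rectified EM (Corollary 2).

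As an example, take the $1/f$ prior $\alpha_j\equiv1+a>1$, with $M=2^J\ge8$ pixels and $Y$ photons. The worst-case loss of the original algorithm is asymptotic, as $Y\to\infty$, to
$$Y\log\Big[\frac MJ\Big(1-\frac1J\Big)^{J-1}\Big].$$
Rectified EM loses at most $\frac a2M\log Y+O(M)$, and it is NP-hard to guarantee any smaller constant in place of $a/2$.

Section II sets out the model and earlier work. Section III establishes the threshold, and Section IV treats priors beyond it. Section V specializes the results to the hyperparameter choices of [4], and Section VI concludes. Proofs are collected in the Appendix.

## II. Problem Formulation

We observe independent counts $y_n\sim\mathcal P((\mathbf P\boldsymbol\lambda)_n)$. Here $\boldsymbol\lambda$ has $M=2^J$ pixels, and $\mathbf P=\{p_{n,m}\}$ is non-negative with columns summing to one. We call $(\mathbf P,\mathbf y)$ an *instance* if $Y=\sum_ny_n\ge1$ and every row with $y_n>0$ is nonzero.

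The pixels are the leaves of a binary tree. Let $V_j$ be the set of $2^j$ nodes at level $j$, and let $v',v''$ be the children of a node $v$. A vector subscripted by a node denotes its sum over the pixels below that node. Write $\boldsymbol\lambda=\lambda_{0,0}\boldsymbol\theta$, where $\boldsymbol\theta$ is a probability vector with splits $\rho_v=\theta_{v'}/\theta_v$. The uniform probability vector is $\mathbf u$.

### A. Multiscale MAP Estimation

In [4], $\lambda_{0,0}$ has a gamma$(\gamma,\delta)$ prior, and the splits at level $j$ have independent beta$(\alpha_j,\alpha_j)$ priors. Up to a constant, the log-posterior is
$$(Y+\gamma')\log\lambda_{0,0}-(1+\delta)\lambda_{0,0}+F(\boldsymbol\theta),$$
where $F=L+g$ and
$$L(\boldsymbol\theta)=\sum_ny_n\log(\mathbf P\boldsymbol\theta)_n,\qquad g(\boldsymbol\theta)=\sum_{j=0}^{J-1}a_j\sum_{v\in V_j}\log[\rho_v(1-\rho_v)].\tag{1}$$

The *weights* $a_j$ depend on the coordinates in which the density is taken.

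- In split coordinates, $a_j=\alpha_j-1$ and $\gamma'=\gamma-1$.
- In intensity coordinates, $a_j=\alpha_j-2^{J-1-j}$ and $\gamma'=\gamma-M$, by [4, Lemma 1].

The updates in [4] use the first convention, while its Theorem 1 is phrased in the second. The two modes differ, as their total intensities already show. That theorem must therefore be read with the objective and the updates matched. We cover both readings by working with arbitrary weights $a_j\ge0$. Statements about $\alpha_j$ refer to split coordinates unless we say otherwise.

We assume $Y+\gamma'>0$. The optimal total $(Y+\gamma')/(1+\delta)$ is found in one step, so only $F$ needs study. Terms with zero coefficient are omitted, and a vector $\boldsymbol\theta$ with zeros is understood to come with splits that generate it. Then $F$ is a continuous function from the closed cube of splits to $[-\infty,\infty)$, and it attains its maximum $F^*$. Note that $g\le g(\mathbf u)\le0$.

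### B. The Multiscale EM Algorithm

The E-step computes
$$z_{n,m}(\boldsymbol\theta)=\frac{y_np_{n,m}\theta_m}{(\mathbf P\boldsymbol\theta)_n},\qquad x_m(\boldsymbol\theta)=\sum_nz_{n,m}(\boldsymbol\theta).$$
The M-step returns the probability vector $T(\mathbf x)$ with splits
$$\rho_v=\frac{x_{v'}+a_j}{x_v+2a_j},\qquad v\in V_j,\tag{2}$$
where $0/0=0$. Thus $\boldsymbol\theta^{(k+1)}=T(\mathbf x(\boldsymbol\theta^{(k)}))$, and we take $\boldsymbol\theta^{(0)}$ strictly positive.

The vector $T(\mathbf x)$ maximizes
$$Q(\mathbf x,\boldsymbol\theta)=\sum_mx_m\log\theta_m+g(\boldsymbol\theta),$$
uniquely so if all weights are positive. By the usual EM inequality, a step increases $F$ by at least as much as it increases $Q(\mathbf x(\boldsymbol\theta^{(k)}),\cdot)$.

### C. Earlier Convergence Results

Without a prior, convergence was proved in [5] using the alternating-minimization inequalities of Csiszár and Tusnády [6]. An $O(1/k)$ bound appears in [7, 8]. Chu and Li [9] extend it to other multiplicative methods and obtain geometric rates under relative strong convexity, in the sense of [10].

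The closest work on penalized problems is that of Modrzyk, Bretin and Maxim [11], who prove an $O(1/k)$ bound for multiplicative updates with a convex penalty. Once concavity is known, the bound in Theorem 1(a) is of this known kind, and our proof of it follows [6]. Theorem 1(b) compares two Bregman divergences, an idea taken from [10], but needs the comparison only at the solution.

Without concavity, the results of [12, 13] concern stationarity and do not bound the gap to the global maximum. The closest hardness result is due to Sontag and Roy [14], who show that MAP estimation of mixture weights is NP-hard under a Dirichlet prior with parameters below one. Like them, we reduce from set cover. Here, however, every beta factor is bounded and log-concave, and the aim is to match the constant achieved by an algorithm.

## III. Convergence of the Multiscale EM Algorithm

Define the *margin* at level $j$ by
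$$\tau_j=a_j-\sum_{i=j+1}^{J-1}a_i.\tag{3}$$
The margins are the coefficients of the log-prior in a family of concave functions.

**Lemma 1** *Let $H_v(\boldsymbol\theta)=\theta_{v'}\theta_{v''}/\theta_v$. For every positive probability vector,*
$$g(\boldsymbol\theta)=\sum_{j=0}^{J-1}\tau_j\sum_{v\in V_j}\log H_v(\boldsymbol\theta).\tag{4}$$
*On the positive orthant, each $H_v$ is concave, nondecreasing in every coordinate, and homogeneous of degree one.*

We also need a lower bound on the output of the M-step.

**Lemma 2** *Suppose $\underline a=\min_ja_j>0$. Every vector $\boldsymbol\theta=T(\mathbf x)$, with $\mathbf x\ge0$ of total $Y$, satisfies*
$$\boldsymbol\theta\ge\Big(1+\frac Y{2\underline a}\Big)^{-1}\mathbf u\quad\text{coordinatewise}.\tag{5}$$
*Maximizers of $F$ and limit points of the iterates are fixed points of the algorithm. They satisfy (5) and are stationary points of $F$ on the simplex.*

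**Theorem 1** *Suppose $\underline\tau=\min_j\tau_j\ge0$. Fix an instance, a positive start and a maximizer $\boldsymbol\theta^*$. Put $\mathbf x^*=\mathbf x(\boldsymbol\theta^*)$ and $E_0=Q(\mathbf x^*,\boldsymbol\theta^*)-Q(\mathbf x^*,\boldsymbol\theta^{(0)})$.*

*(a) The iterates converge to a global maximizer of $F$, and $F^*-F(\boldsymbol\theta^{(k)})\le E_0/(k+1)$. For the start $\mathbf u$, we have $E_0\le Y\log M$.*

*(b) If also $a_{J-1}>0$, the maximizer is unique and positive, and for all $k\ge0$,*
$$F^*-F(\boldsymbol\theta^{(k)})\le E_0\Big(\frac K{K+1}\Big)^k,\qquad K=\max_m\frac{x_m^*}{\omega_m}.\tag{6}$$
*Here $\omega_m=(1-s_m)\underline\tau+s_ma_{J-1}>0$, where $s_m=\theta^*_{\tilde m}/(\theta_m^*+\theta^*_{\tilde m})$ and $\tilde m$ is the sibling of pixel $m$.*

Part (b) needs no rank condition on $\mathbf P$, and it remains valid when $\underline\tau=0$.

The next theorem shows that the condition $\underline\tau\ge0$ cannot be weakened, and measures the cost of violating it. For positive weights, put $a_J=0$ and define the finite constant
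$$\Gamma=\sup_{\xi_1\ge\dots\ge\xi_J>0}\ \prod_{j=1}^J\frac{\xi_j+2a_j}{\xi_j+a_{j-1}}\ \ge1.\tag{7}$$

**Theorem 2** *Fix $J$ and the weights.*

*(a) If some $\tau_j<0$, there are a $2\times M$ matrix $\mathbf P$ and a constant $\beta>1$ with the following property. For $\mathbf y=(Y,0)$ and every large $Y$, there is a nonempty open set of positive starts from which, uniformly in $k$,*
$$F^*-F(\boldsymbol\theta^{(k)})\ge Y\log\beta-O(\log Y).$$

*(b) Suppose all weights are positive. Let $\mathcal G(Y)$ be the supremum of $F^*-\lim_kF(\boldsymbol\theta^{(k)})$ over all positive starts and all instances with total count $Y$. Then $\mathcal G(Y)/Y\to\log\Gamma$ as $Y\to\infty$.*

Hence the algorithm is globally convergent on every instance if and only if $\underline\tau\ge0$. For positive weights, this is also equivalent to $\Gamma=1$.

A fixed prior changes the optimal value by only $O(\log Y)$, yet it can hold the iteration at a distance of order $Y$ from that value. The data in part (a) are consistent with the model, since a point source sends all its photons to the first detector.

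## IV. MAP Estimation Beyond the Threshold

### A. Rectified EM

Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. Lemma 1 suggests discarding the negative margins. Working from fine to coarse scales, define the *rectified weights* and the *deficit* by
$$\bar a_j=\tau_j^++\sum_{i>j}\bar a_i,\qquad\Delta=\sum_{j=0}^{J-1}2^j\tau_j^-.\tag{8}$$
*Rectified EM* is iteration (2) with weights $\bar a_j$, started at $\mathbf u$. Denote its iterates by $\bar{\boldsymbol\theta}^{(k)}$. It has the same cost per step as the original algorithm, and coincides with it when $\Delta=0$. We judge it by the original objective $F$.

**Theorem 3** *For any positive weights, any instance and all $k\ge0$,*
$$F^*-F(\bar{\boldsymbol\theta}^{(k)})\le W+\frac{Y\log M}{k+1},\qquad W=\Delta\log\Big(1+\frac Y{2\underline a}\Big).\tag{9}$$

Switching back to the original weights afterwards can only increase $F$. When the data are informative enough, it removes the loss altogether. Let $\bar{\boldsymbol\theta}$ be the limit of rectified EM, which exists by Theorem 1. Let $\kappa$ be the least eigenvalue of $\sum_ny_n\boldsymbol\pi_n\boldsymbol\pi_n^T$, where $\pi_{n,m}=p_{n,m}\bar\theta_m/(\mathbf P\bar{\boldsymbol\theta})_n$.

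**Corollary 1** *Suppose the weights are positive and $\kappa>18(W+1)+9\Delta$. Then $F$ has a unique maximizer. The original algorithm converges to it from $\bar{\boldsymbol\theta}^{(k)}$ whenever $k\ge Y\log M$.*

*For fixed weights and a fixed $\mathbf P$ of full column rank, this condition holds for all large $Y$ if $\mathbf y/Y\to\mathbf P\boldsymbol\theta^\circ$ for a positive probability vector $\boldsymbol\theta^\circ$.*

### B. Optimality of Rectified EM

To discuss complexity we let the resolution grow. Fix a non-negative sequence $b_0,b_1,\dots$, and at resolution $2^J$ use the weights $a_j=b_{J-1-j}$. The margins, listed from fine to coarse, are then
$$\sigma_h=b_h-\sum_{i<h}b_i.$$
Call an algorithm *efficient* if it takes an instance with rational $\mathbf P$ and returns a positive rational probability vector, in time polynomial in $Y$ and the input length.

**Theorem 4** *Fix integers $0\le l<d$ such that*
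$$c=-\sum_{h=l}^{d-1}2^{-h-1}\sigma_h>0,$$
*and fix $\epsilon\in(0,1)$ and $\nu_0>0$. Unless P = NP, no efficient algorithm guarantees*
$$F^*-F(\boldsymbol\theta)\le(1-\epsilon)\,c\,M\log Y\tag{10}$$
*on all instances with $Y\ge M^{\nu_0}$.*

Taking $d=l+1$ shows that one negative $\sigma_l$ suffices for hardness. So, unless P = NP, no efficient choice of starting point repairs the failure in Theorem 2 for all instances.

**Corollary 2** *Suppose that $\inf_hb_h>0$, that some $\sigma_h$ is negative, and that no positive $\sigma_h$ lies between two negative ones. Then $c^*=\sum_h2^{-h-1}\sigma_h^-$ is finite, and $Y$ steps of rectified EM give*
$$F^*-F\le c^*M\log Y+O(M)$$
*on every instance. Unless P = NP, no efficient algorithm achieves this with a smaller constant in place of $c^*$.*

If the $b_h$ are rational and computable in time polynomial in $2^h$, a rounded version of rectified EM is efficient and satisfies the same bound. The details are in the proof.

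## V. Hyperparameter Selection

*The condition of [4].* In [4, eq. (26)], let the numbers $r_i$ tend to zero up to some level and equal one thereafter. This gives $\alpha_j\ge1+\sum_{i>j}\alpha_i$ for all $j$. Taking all $r_i=1$ then gives $\gamma\ge1+\sum_i\alpha_i\ge M$.

In intensity coordinates, $\tau_j=\alpha_j-1-\sum_{i>j}\alpha_i$. In split coordinates, $\tau_j$ is larger by $J-1-j$. Thus Theorem 1 contains both readings of the theorem of [4]. For the algorithm as published, the exact condition is
$$\alpha_j-1\ge\sum_{i>j}(\alpha_i-1)\quad\text{for all }j,$$
with any $\gamma>0$. For example, $(\alpha_0,\alpha_1,\alpha_2)=(3,2,2)$ is covered here but not in [4].

*Doubling hyperparameters.* The experiments in [4] use $\alpha_j=2\alpha_{j+1}$ with $\alpha_{J-1}>1$. Then $\underline\tau=a_{J-1}$ and $K=\max_mx_m^*/a_{J-1}$. If $a_{J-1}=\chi Y/M$, then $K$ is the peak-to-mean ratio of $\mathbf x^*$ divided by $\chi$. The contraction factor in (6) has no other dependence on the resolution, the count or the matrix.

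*The $1/f$ priors.* Let $a_j\equiv a>0$ and $J\ge3$. Then $\tau_j=(j+2-J)a$, so $\tau_0<0$.

In (7), the factors with $j<J$ decrease in $\xi_j$, so we may take all $\xi_j$ equal to a common value $\xi$. With $s=a/(\xi+a)$, the product is $(1-s)(1+s)^{J-1}$, which is largest at $s=1-2/J$. Summing the negative margins as well, we obtain
$$\Gamma=\frac MJ\Big(1-\frac1J\Big)^{J-1},\qquad\Delta=a\Big(\frac M2-J\Big),\qquad c^*=\frac a2.$$
The value of $\Gamma$ does not depend on $a$, so weakening the prior does not reduce the asymptotic worst-case loss per photon. The rectified weights, from fine to coarse, are $a,a,2a,4a,\dots$.

*Intermediate growth.* Let $\alpha_j=\alpha r^{J-1-j}$ with $\alpha>1$ and $1\le r<2$. Then $\sigma_0>0$, and the increments $\sigma_{h+1}-\sigma_h=1-\alpha(2-r)r^h$ are nonincreasing and eventually negative. So the margins change sign once, and Corollary 2 applies to this whole family.

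## VI. Conclusions and Extensions

For non-negative weights, the signs of the margins decide whether multiscale EM is globally convergent. For positive weights, their negative parts bound the loss of rectified EM. For the priors of Corollary 2, which include the $1/f$ priors, that bound has the best leading constant available to an efficient algorithm unless P = NP.

Some questions are not settled here. When the negative margins form several runs, the constants in Theorems 3 and 4 need not agree. The lower bounds use specially designed matrices, and particular tomographic or blurring geometries may be easier. A background term or unequal column sums would couple the total intensity to the splits, and we have not treated those cases.

## Appendix A: Convergence Analysis

**Proof of Lemma 1:** Put $\Lambda_j=\sum_{v\in V_j}\log\theta_v$, so that $\Lambda_0=0$. The two sides of (4) are
$$\sum_ja_j(\Lambda_{j+1}-2\Lambda_j)\quad\text{and}\quad\sum_j\tau_j(\Lambda_{j+1}-\Lambda_j).$$
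They agree because $\tau_{J-1}=a_{J-1}$ and $\tau_{j-1}-\tau_j=a_{j-1}-2a_j$. The properties of $H_v$ follow from
$$\frac{st}{s+t}=(s^{-1}+t^{-1})^{-1}=s-\frac{s^2}{s+t}$$
and the convexity of $s^2/(s+t)$. □

**Proof of Lemma 2:** Let $Y=\xi_0\ge\xi_1\ge\dots\ge\xi_J=x_m$ be the sums of $\mathbf x$ along the path to pixel $m$. Then
$$T(\mathbf x)_m=\prod_{j=0}^{J-1}\frac{\xi_{j+1}+a_j}{\xi_j+2a_j}.\tag{11}$$
Since $\xi_{j+1}\le\xi_j$, the $j$th factor is at least
$$\frac12\,\frac{\xi_{j+1}+2a_j}{\xi_j+2a_j}\ge\frac12\,\frac{\xi_{j+1}+2\underline a}{\xi_j+2\underline a}.$$
The product telescopes and gives (5).

The iterates therefore stay in a compact set of positive vectors, on which $F$ and the EM map are continuous. Maximizers are positive too, since $g=-\infty$ otherwise. At a limit point or a maximizer, an EM step does not increase $F$, and so does not increase $Q$. Uniqueness in the M-step makes the point fixed. It is stationary because $F$ and $Q(\mathbf x(\boldsymbol\theta),\cdot)$ have the same gradient at $\boldsymbol\theta$. □

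**Proof of Theorem 1:** We first establish a one-step inequality, and then deduce the two parts.

Non-negative margins make $a_j$ nonincreasing in $j$. Let $J'$ be the number of positive weights. Then $g$ depends only on the masses at level $J'$, and is finite exactly when these are all positive. On that convex set it is smooth and concave, by Lemma 1 applied to the tree cut at level $J'$.

Call pixel $m$ *seen* if $y_np_{n,m}>0$ for some $n$. Write $\mathbf z^{(k)},\mathbf x^{(k)}$ for the E-step at $\boldsymbol\theta^{(k)}$, and put $\mathbf z^*=\mathbf z(\boldsymbol\theta^*)$. By induction, $\theta_m^{(k)}$ and $x_m^{(k)}$ are positive at seen pixels. At unseen pixels, $x_m^{(k)}=x_m^*=0$. Define
$$e_k=F^*-F(\boldsymbol\theta^{(k)}),\qquad E_k=Q(\mathbf x^*,\boldsymbol\theta^*)-Q(\mathbf x^*,\boldsymbol\theta^{(k)}),\qquad D_k=\sum_{n,m}z^*_{n,m}\log\frac{z^*_{n,m}}{z^{(k)}_{n,m}}.$$
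Both arrays in $D_k$ have total $Y$, so $D_k\ge0$.

**Lemma 3** *For all $k\ge0$, we have $E_{k+1}\le D_k=E_k-e_k$.*

*Proof of Lemma 3:* Substituting the definition of $\mathbf z$ gives
$$D_k=\sum_mx_m^*\log\frac{\theta_m^*}{\theta_m^{(k)}}-L(\boldsymbol\theta^*)+L(\boldsymbol\theta^{(k)})=E_k-e_k.$$

For seen pixels put $r_m=\theta_m^*/\theta_m^{(k+1)}$. The derivative of $Q(\mathbf x^{(k)},\cdot)$ at its maximizer $\boldsymbol\theta^{(k+1)}$, in the direction of $\boldsymbol\theta^*$, is nonpositive. By concavity of $g$, this gives
$$g(\boldsymbol\theta^*)-g(\boldsymbol\theta^{(k+1)})\le\sum_mx_m^{(k)}(1-r_m),$$
with the sum over seen pixels. Therefore
$$E_{k+1}\le\sum_m\big[x_m^*\log r_m+x_m^{(k)}(1-r_m)\big]\le\sum_mx_m^*\log\frac{x_m^*}{x_m^{(k)}}\le D_k.$$
The second step maximizes each term over $r_m\ge0$ and uses $\sum_mx_m^*=\sum_mx_m^{(k)}$. The third is the log-sum inequality. □

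*Part (a).* Lemma 3 gives $e_0+\dots+e_k\le E_0$. The rate follows because $e_k$ is nonincreasing. For the start $\mathbf u$, the inequality $g(\boldsymbol\theta^*)\le g(\mathbf u)$ gives $E_0\le\sum_mx_m^*\log(M\theta_m^*)\le Y\log M$.

Some subsequence of the iterates converges, and its limit is a maximizer. Take this limit as $\boldsymbol\theta^*$. Then $D_k\to0$ along the subsequence. By Lemma 3, $D_k$ is nonincreasing, so $D_k\to0$. Pinsker's inequality now gives $\mathbf x^{(k)}\to\mathbf x^*$.

We show, from the root down, that $\theta_v^{(k)}$ converges at every node. The limit is then necessarily $\theta_v^*$. Suppose this holds for some $v\in V_j$ with $j<J$. If $\theta_v^*=0$, both children tend to zero. Otherwise it suffices to show that the split at $v$ converges.

- If $a_j>0$ or $x_v^*>0$, this follows from (2).
- If $v$ contains no seen pixel, the split is constant after the first step.
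- In the remaining case, $a_j=0$, $x_v^*=0$, and $v$ contains a seen pixel. The positive mass $\theta_v^*$ then lies entirely on unseen pixels. Moving it to a seen pixel below $v$ increases $L$, and leaves $g$ unchanged because $j\ge J'$. This contradicts optimality, so the case does not occur.

*Part (b).* All weights are now positive, and so are $\boldsymbol\theta^*$ and the iterates. For a positive $\boldsymbol\theta$, put $r_v=\theta_v/\theta_v^*$ and $\phi(r)=r-1-\log r$. Let
$$B(\boldsymbol\theta)=g(\boldsymbol\theta^*)+\nabla g(\boldsymbol\theta^*)^T(\boldsymbol\theta-\boldsymbol\theta^*)-g(\boldsymbol\theta).$$
By Lemma 1,
$$B=\sum_j\tau_j\sum_{v\in V_j}B_v,\qquad B_v=\phi(r_{v'})+\phi(r_{v''})-\phi(r_v).$$
Since $r_v=\rho_v^*r_{v'}+(1-\rho_v^*)r_{v''}$ and $\phi$ is convex,
$$B_v\ge(1-\rho_v^*)\phi(r_{v'})+\rho_v^*\phi(r_{v''})\ge0.$$
Also, $\sum_vB_v$ telescopes to $\sum_m\phi(r_m)$. Hence
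$$B\ge\underline\tau\sum_vB_v+(a_{J-1}-\underline\tau)\sum_{v\in V_{J-1}}B_v\ge\sum_m\omega_m\phi(r_m).$$

Both $F$ and $Q(\mathbf x^*,\cdot)$ are stationary at $\boldsymbol\theta^*$, and $L$ is concave. It follows that
$$F^*-F(\boldsymbol\theta)\ge B(\boldsymbol\theta),\qquad Q(\mathbf x^*,\boldsymbol\theta^*)-Q(\mathbf x^*,\boldsymbol\theta)=\sum_mx_m^*\phi(r_m)+B(\boldsymbol\theta).$$
The first relation proves uniqueness. At $\boldsymbol\theta=\boldsymbol\theta^{(k)}$, the two together give
$$D_k=E_k-e_k\le\sum_mx_m^*\phi(r_m)\le KB\le Ke_k=K(E_k-D_k).$$
Thus $E_{k+1}\le D_k\le\frac K{K+1}E_k$. Since $e_k\le E_k$, this proves (6). □

**Proof of Theorem 2:** For a pixel $m_0$ with unit vector $\mathbf e_{m_0}$, let
$$\boldsymbol\theta^\sharp=(1-1/Y)\mathbf e_{m_0}+\mathbf u/Y.$$
Its entries are at least $1/(MY)$, so $g(\boldsymbol\theta^\sharp)\ge-O(\log Y)$.

*Part (a).* Let $\tau_j<0$, and choose $v\in V_j$ and a pixel $m_0$ below $v'$. The function
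$$\psi(t)=(t+a_j)\prod_{i=j+1}^{J-1}\frac{t+a_i}{t+2a_i},\qquad t>0,$$
is increasing, and $\psi(t)=t+\tau_j+O(1/t)$ as $t\to\infty$. Choose $t_0$ with $\beta:=t_0/\psi(t_0)>1$.

Let the first row of $\mathbf P$ equal $1$ at $m_0$, $1/\beta$ at the pixels below $v''$, and $0$ elsewhere. Let the second row be its complement. For $\mathbf y=(Y,0)$, the E-step assigns a count $t\in(0,Y)$ to $m_0$ and $Y-t$ to $v''$, where
$$\frac t{Y-t}=\frac{\beta\theta_{m_0}}{\theta_{v''}}.$$
By (2), the next such count $\tilde t$ satisfies
$$\frac{\tilde t}{Y-\tilde t}=\frac{\beta\psi(t)}{Y-t+a_j}.$$
If $t\le t_0<Y$, the right side is at most $t_0/(Y-t_0)$, so $\tilde t\le t_0$.

The positive starts with $t<t_0$ form a nonempty open set. Every iterate from such a start satisfies
$$F\le L=Y\log\Big(\frac{\theta_{v''}}\beta\cdot\frac Y{Y-t}\Big)\le-Y\log\beta+O(1).$$
On the other hand, $F^*\ge F(\boldsymbol\theta^\sharp)\ge-O(\log Y)$.

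*Part (b).* Rearranging (11) gives
$$\frac{x_m}{Y\,T(\mathbf x)_m}=\Big(1+\frac{2a_0}Y\Big)\prod_{j=1}^J\frac{\xi_j+2a_j}{\xi_j+a_{j-1}}.\tag{12}$$
Let $\hat{\boldsymbol\theta}$ be a limit point of the iterates, and let $\mathbf x=\mathbf x(\hat{\boldsymbol\theta})$. By Lemma 2, $\hat{\boldsymbol\theta}=T(\mathbf x)$. For every $\boldsymbol\theta$, Jensen's inequality and (12) give
$$L(\boldsymbol\theta)-L(\hat{\boldsymbol\theta})\le Y\log\sum_m\theta_m\frac{x_m}{Y\hat\theta_m}\le Y\log\Gamma+2a_0.$$
By (5), $g(\boldsymbol\theta)-g(\hat{\boldsymbol\theta})\le-g(\hat{\boldsymbol\theta})=O(\log Y)$. Hence $\mathcal G(Y)\le Y\log\Gamma+O(\log Y)$.

Conversely, fix $\xi_1\ge\dots\ge\xi_J>0$, and let $\Gamma_\xi$ be the corresponding product in (7). For $Y>\xi_1$, choose $\mathbf x\ge0$ of total $Y$ having these sums along the path to $m_0$. Let the first row of $\mathbf P$ be a small positive multiple of $(x_m/T(\mathbf x)_m)_m$. Let the second row be its complement, and take $\mathbf y=(Y,0)$.

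The E-step at $T(\mathbf x)$ returns $\mathbf x$, so $T(\mathbf x)$ is a positive fixed point. By (12),
$$F(\boldsymbol\theta^\sharp)-F(T(\mathbf x))\ge Y\log[(1-1/Y)\Gamma_\xi]-O(\log Y).$$
Thus $\liminf\mathcal G(Y)/Y\ge\log\Gamma_\xi$. Taking the supremum over $\xi$ completes the proof. □

**Proof of Theorem 3:** Let $g_+$ and $g_-$ be given by (4) with coefficients $\tau_j^+$ and $\tau_j^-$. Each has the form (1) with non-negative weights, and the weights of $g_+$ are the $\bar a_j$. Put $\bar F=L+g_+$, so that $F=\bar F-g_-$.

Let $\boldsymbol\theta$ be positive, and let $\boldsymbol\theta'$ satisfy (5). The function $g_-$ is largest at $\mathbf u$, and each $H_v$ is monotone and homogeneous. Hence
$$g_-(\boldsymbol\theta)-g_-(\boldsymbol\theta')\le\sum_j\tau_j^-\sum_{v\in V_j}\log\frac{H_v(\mathbf u)}{H_v(\boldsymbol\theta')}\le W.\tag{13}$$
By Lemma 2, we may take $\boldsymbol\theta'$ to be a maximizer of $F$. This gives
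$$F^*-F(\boldsymbol\theta)\le\max\bar F-\bar F(\boldsymbol\theta)+W.\tag{14}$$
Now apply Theorem 1(a) to $\bar F$. □

**Proof of Corollary 1:** Let $\mathcal N$ be the convex set of probability vectors with $|\theta_m/\bar\theta_m-1|\le\frac12$ for all $m$. For a direction $\mathbf d$ with sum zero, put $\|\mathbf d\|^2=\sum_m(d_m/\bar\theta_m)^2$. On $\mathcal N$ we have
$$-\mathbf d^T\nabla^2L\,\mathbf d\ge\tfrac49\kappa\|\mathbf d\|^2,\qquad-\mathbf d^T\nabla^2g_-\,\mathbf d\le\Delta\sum_m(d_m/\theta_m)^2\le4\Delta\|\mathbf d\|^2.$$
The first bound uses $\mathbf P\boldsymbol\theta\le\frac32\mathbf P\bar{\boldsymbol\theta}$. The second uses $\tau_j^-\le\Delta$, the concavity of each $\log H_v$, and the identity $\sum_v\log H_v=\sum_m\log\theta_m$ on the simplex. Since $\kappa>9\Delta$, the function $F$ is strictly concave on $\mathcal N$.

A segment from $\bar{\boldsymbol\theta}$ to a point outside $\mathcal N$ leaves $\mathcal N$ at distance at least $\frac12$. The first bound and the concavity of $\bar F$ therefore give $\bar F\le\max\bar F-\kappa/18$ outside $\mathcal N$.

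Let $\boldsymbol\theta'$ be a maximizer of $F$ or a limit point of the second stage. It satisfies (5), and $F(\boldsymbol\theta')\ge F(\bar{\boldsymbol\theta}^{(k)})$. By (13) and Theorem 1(a),
$$\bar F(\boldsymbol\theta')\ge\bar F(\bar{\boldsymbol\theta}^{(k)})-W\ge\max\bar F-1-W.$$
So $\boldsymbol\theta'\in\mathcal N$. It is stationary by Lemma 2, and $F$ has at most one stationary point in $\mathcal N$. This proves uniqueness and convergence.

For the last assertion, optimality of $\bar{\boldsymbol\theta}$ gives $L(\bar{\boldsymbol\theta})\ge L(\boldsymbol\theta^\circ)+g_+(\boldsymbol\theta^\circ)$. Divide by $Y$ and let $Y\to\infty$. By Gibbs' inequality, every limit point $\boldsymbol\theta$ of $\bar{\boldsymbol\theta}$ has $\mathbf P\boldsymbol\theta=\mathbf P\boldsymbol\theta^\circ$. Full column rank then gives $\bar{\boldsymbol\theta}\to\boldsymbol\theta^\circ$, and shows that $\kappa/Y$ has a positive limit. Meanwhile $W=O(\log Y)$. □

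## Appendix B: Complexity Analysis

We use the following published result on set cover. An *exact* cover contains each element of the universe exactly once.

**Lemma 4** ([15]; see also [16]) *For every constant $C>1$, it is NP-hard to distinguish set systems having an exact cover by $k_0$ sets from those having no cover by fewer than $Ck_0$ sets. The integer $k_0$ is part of the input.*

**Proof of Theorem 4:** Put $A_h=\sum_{i<h}b_i$ and $s=2^{d-l}\ge2$. Since $\sigma_h=A_{h+1}-2A_h$, the sum defining $c$ telescopes:
$$sA_l-A_d=c\,2^d.\tag{15}$$
Fix a rational $\zeta\in(0,1)$ with
$$\zeta\,(sA_l+c2^d)\le\tfrac12\epsilon c2^d.\tag{16}$$
Apply Lemma 4 with $C=8/\zeta^2$. Let the input consist of nonempty subsets $S_1,\dots,S_r$ of a universe $U$. We may assume $1\le k_0\le r$.

Below, $\nu\ge\nu_0$ is a large fixed integer. Implied constants depend only on the sequence $b$ and on $l,d,\epsilon$. In particular, they do not depend on $\nu$.

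*Step 1: labels.* We use the standard pairwise independent family of affine maps (cf. [17]). Let $q$ be the least power of two with $q\ge4(r+|U|)/\zeta$, and regard $1,\dots,r$ as distinct elements of the field $\mathbb F_q$. Choose $Z\subset\mathbb F_q$ of size $\lfloor\zeta q/(2k_0)\rfloor$, so that
$$\frac\zeta{4k_0}\le\frac{|Z|}q\le\frac\zeta{2k_0}.$$
Each of the $G=q^2$ pairs $(\mu,\mu')\in\mathbb F_q^2$ defines a *label* $\{i:\mu i+\mu'\in Z\}\subset\{1,\dots,r\}$.

By the union bound, a set of $k_0$ indices meets a fraction at most $\zeta/2$ of the labels. For a set of at least $Ck_0$ indices, the size of its intersection with a random label has mean at least $2/\zeta$. By pairwise independence, its variance is at most its mean. Chebyshev's inequality shows that such a set misses a fraction at most $\zeta/2$ of the labels.

Now overwrite $r\le\zeta G/4$ of the labels with $\{1\},\dots,\{r\}$. The resulting list has two properties.

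1. Any set of $k_0$ indices meets at most $\zeta G$ labels.
2. Any set of at least $Ck_0$ indices misses at most $\zeta G$ labels.

*Step 2: the instance.* Take $M=2^dG$ pixels. They form $G$ dyadic *blocks* of $2^d$ pixels, one for each label. Divide each block into $s$ dyadic *cells* of $2^l$ pixels. The first pixel of each cell is *open*, and the others are *shut*. The first pixel of a block is its *anchor*.

Put $\eta=1/(4srG)$. Since $sG\le M$ and $4r\le M$, we have $\eta\ge M^{-2}$. For $\mathbf w\in\mathbb R^r$, define $\Theta(\mathbf w)\in\mathbb R^M$ on a block with label $I$ as follows.

- Each shut pixel receives $0$.
- Each open pixel other than the anchor receives $\eta\sum_{i\in I}w_i$.
- The anchor receives the amount that brings the block total to $1/G$.

If $0\le w_i\le2$ for all $i$, every anchor receives at least $1/(2G)$.

For each $i$, choose an open pixel $m_i$, not an anchor, in a block labeled $\{i\}$. Put $w_i(\boldsymbol\theta)=\theta_{m_i}/\eta$. Consider the $R=M+|U|\le2M$ affine equations
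$$\boldsymbol\theta-\Theta(\mathbf w(\boldsymbol\theta))=\mathbf 0,\qquad\sum_{i:\,e\in S_i}w_i(\boldsymbol\theta)-1=0\quad(e\in U).\tag{17}$$
Using $\sum_m\theta_m=1$, write their left sides as $M^2\mathbf f_t^T\boldsymbol\theta$ for $t=1,\dots,R$. The vectors $\mathbf f_t$ have rational entries in $[-1,1]$.

Set $Y=4RM^\nu$ and use the following detectors.

- For each $t$, two detectors have rows $(\mathbf 1\pm\mathbf f_t)/(4R)$ and count $Y/(4R)$ each.
- One detector has entry $\frac12$ on open pixels and $0$ elsewhere, with count $Y/2$.
- One detector has entry $\frac12$ on shut pixels and $0$ elsewhere, with count $0$.

The columns sum to one and the counts sum to $Y$. The construction takes polynomial time, and $Y$ is polynomially bounded. If $\theta_{\rm sh}$ is the total mass of the shut pixels, then for a constant $L_0$,
$$L(\boldsymbol\theta)=L_0+\frac Y{4R}\sum_t\log\big(1-(\mathbf f_t^T\boldsymbol\theta)^2\big)+\frac Y2\log(1-\theta_{\rm sh}).\tag{18}$$

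Write $g=g_{\rm top}+g_{\rm in}$, where $g_{\rm in}$ collects the splits within blocks. The term $g_{\rm top}$ is largest when the blocks have equal mass. In $g_{\rm in}$, each node with $2^h<2^d$ pixels contributes $b_h$ times the logarithm of its *share* of its parent's mass. Every such contribution is nonpositive.

*Step 3: a comparison point.* Suppose there is an exact cover by $k_0$ sets, with indicator vector $\mathbf w^\circ$. Then $\Theta(\mathbf w^\circ)$ is a probability vector satisfying (17). Put
$$\boldsymbol\theta^\circ=(1-1/Y)\,\Theta(\mathbf w^\circ)+\mathbf u/Y.$$
Its blocks have equal mass. Also $|\mathbf f_t^T\boldsymbol\theta^\circ|\le1/Y$ and $\theta^\circ_{\rm sh}\le1/Y$, so (18) gives $L(\boldsymbol\theta^\circ)\ge L_0-1$.

Call a node *empty* if $\Theta(\mathbf w^\circ)$ gives it no mass. Under $\boldsymbol\theta^\circ$, a nonempty node has share at least $\eta/2$, and an empty node with an empty parent has share $\frac12$. An empty node with a nonempty parent has share at least $1/(MY)$.

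Nodes of this last kind have total weight $sA_l$ in a block whose label meets the cover, and total weight $A_d$ in any other block. By property 1 and (15),
$$g_{\rm in}(\boldsymbol\theta^\circ)\ge-G\big[sA_l-(1-\zeta)c2^d\big]\log Y-O(M\log M).$$

*Step 4: recovering a small cover.* Continue to assume that the exact cover exists, and let $\boldsymbol\theta$ satisfy (10). Since $F^*\ge F(\boldsymbol\theta^\circ)$ and $g_{\rm top}(\boldsymbol\theta)\le g_{\rm top}(\boldsymbol\theta^\circ)$,
$$L(\boldsymbol\theta)-L_0+g_{\rm in}(\boldsymbol\theta)\ge-G\big[sA_l-(\epsilon-\zeta)c2^d\big]\log Y-O(M\log M).\tag{19}$$
In particular, $L_0-L(\boldsymbol\theta)=O(M\log Y)$. By (18),
$$\theta_{\rm sh}=O\Big(\frac{M\log Y}Y\Big),\qquad(\mathbf f_t^T\boldsymbol\theta)^2=O\Big(\frac{M^2\log Y}Y\Big).$$
For $\nu$ large enough, every equation in (17) therefore holds with error at most $M^{-3}\le\eta/(4r)$.

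Let $\mathbf w=\mathbf w(\boldsymbol\theta)\ge0$. Each sum $\sum_{i:e\in S_i}w_i$ lies in $[\frac12,2]$. Hence all $w_i\le2$, and
$$\mathcal C=\{i:w_i\ge1/(2r)\}$$
indexes a cover.

Consider a block whose label meets $\mathcal C$. Each of its open pixels receives at least $\eta/(2r)$ under $\Theta(\mathbf w)$, and hence at least $M^{-3}$ under $\boldsymbol\theta$. In each cell, consider the $l$ nodes branching off the path from the root of the cell to its open pixel. They contain only shut pixels, and their parents contain the open pixel. So each has share at most
$$M^3\theta_{\rm sh}=O\Big(\frac{M^4\log Y}Y\Big).$$
Over the whole block, these nodes have total weight $sA_l$.

Suppose that $|\mathcal C|\ge Ck_0$. By property 2, there are at least $(1-\zeta)G$ such blocks. Dropping all other contributions gives
$$g_{\rm in}(\boldsymbol\theta)\le-(1-\zeta)GsA_l\log Y+O\big(M\log(M\log Y)\big).$$
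Combine this with (19), (16) and $L\le L_0$. The result is
$$\tfrac12\epsilon c\log Y=O(\log M+\log\log Y).$$
Since $Y\ge M^\nu$, this fails for every $M\ge2$ once $\nu$ is large enough. Hence $|\mathcal C|<Ck_0$.

Given an efficient algorithm achieving (10), run it on this instance and test whether $\mathcal C$ indexes a cover by fewer than $Ck_0$ sets. The test succeeds in the first case of Lemma 4 and cannot succeed in the second. Thus P = NP. □

**Proof of Corollary 2:** Let $l$ be the first index with $\sigma_l<0$, and take any $d$ with $\sigma_{d-1}<0$. No margin between these two is positive, so
$$\sum_{h<d}2^{-h-1}\sigma_h^-=-\sum_{h=l}^{d-1}2^{-h-1}\sigma_h=2^{-l}A_l-2^{-d}A_d\le2^{-l}A_l.$$
Thus $c^*$ is finite, and Theorem 4 applies with $c$ arbitrarily close to $c^*$. A term $O(M)$ is absorbed by taking $\nu_0$ large. This proves the lower bound. The upper bound is (9) with $k=Y$, since $\Delta\le c^*M$ and $\underline a\ge\inf_hb_h$.

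It remains to justify the remark on rounding. Replace each new iterate by a rational probability vector within a factor $e^{\pm\varepsilon}$ of it in every coordinate, where
$$\varepsilon^{-1}=Y+4\sum_j2^j\bar a_j.$$
By Lemma 2, polynomially many bits suffice.

Lemma 3, applied to $\bar F$, holds for a step from any positive vector, and the rounding changes $E_{k+1}$ by at most one. So $E_{k+1}\le E_k-e_k+1$, and the mean of $e_0,\dots,e_Y$ is at most $\log M+1$. By concavity of $\bar F$, the same bound holds at the average of the rounded iterates. Inequality (14), applied to that average, gives the stated guarantee. □
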